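\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\mathrm d}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pref}{p_{\mathrm{ref}}}

\title{The Price of Optimizing through Sampling:\\ Nearly matching query and round bounds for log-Sobolev Gibbs models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reward tuning through Langevin dynamics and likelihood training of energy-based or latent variable models all optimize a function of a Gibbs distribution. Single-loop methods are meant to avoid paying its mixing time over and over. We determine how far this is possible. Consider smooth potentials with bounded parameter gradient and log-Sobolev constant $\kappa$, and a bounded initial optimality gap. With $n$ exact first-order queries to the potential per round, finding an $\eps$-stationary point takes
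\[
\frac{\kappa}{n\eps^3}+\frac{\kappa}{\eps}+\frac1{\eps^2}
\]
rounds in the worst case, up to subpolynomial factors. The lower bound holds for every randomized algorithm whose output lies in a prescribed ball. It requires $\kappa$ and $1/\eps$ to exceed a power of a logarithm, a sample dimension that is at least logarithmic, and a polynomially large parameter dimension. The upper bound is attained by reweighting samples and restarting the sampler from scratch $O(1/\eps)$ times.
\end{abstract}

\section{INTRODUCTION}

Many learning problems ask for a parameter $\theta\in\R^p$ that makes the Gibbs distribution $\pi^\star(\theta)\propto e^{-V(\cdot,\theta)}$ good according to some loss $\ell(\theta)$. The gradient of $\ell$ involves expectations under $\pi^\star(\theta)$. Each gradient step therefore seems to require a new run of a sampler, whose cost grows with the log-Sobolev constant $\kappa$.

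\citet{marion} cast this task as bilevel optimization over distributions. Their Implicit Diffusion algorithm keeps its particles between updates and takes one sampling step per gradient step. They prove that it reaches $\|\nabla\ell\|\le\eps$ in $\tilde O(\eps^{-6})$ steps when expectations are computed exactly, and they observe large practical savings over nested loops. Persistent contrastive divergence \citep{tieleman}, particle methods for latent variable models \citep{kuntz} and sequential Monte Carlo optimizers \citep{carbone,cuin} pursue the same savings. This raises a basic question: \emph{how much of the cost of sampling can be shared across the steps of an optimization?}

Earlier lower bounds do not answer it. One sample can cost $\Omega(\kappa)$ queries \citep{zhousuzuki}, but that price might be paid only once. Lower bounds for stochastic or Markovian gradients \citep{arjevani,even,beznosikov} impose the noise on the algorithm. Here the oracle is exact, and the algorithm may query it anywhere, design its own sampler, or not sample at all.

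\paragraph{Main Contributions.} We answer the question for smooth potentials with bounded parameter gradient, a uniform log-Sobolev inequality and a bounded initial gap. The results cover reward tuning, energy-based models and latent variable models.
\begin{itemize}
\item[-] We prove \textbf{lower bounds} of $\tilde\Omega(\kappa\eps^{-3})$ queries and, with polynomially many queries per round, $\tilde\Omega(\kappa\eps^{-1}+\eps^{-2})$ rounds (Theorem~\ref{thm:lower}). They apply to all randomized algorithms with output in a prescribed ball, even if the initial model is fully known. They require $\kappa$, $1/\eps$ and the sample dimension to exceed polylogarithmic thresholds, and $p$ to be polynomially large.
\item[-] We give \textbf{one algorithm that attains both bounds}, up to subpolynomial factors, for every number of parallel queries (Theorem~\ref{thm:upper} and Corollary~\ref{cor}). It combines known reweighting and variance reduction techniques.
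\end{itemize}
The lower bound is the main result. It shows that the mixing time multiplies the full $\eps^{-3}$ cost of stochastic optimization, although the oracle has no noise. Appendix~\ref{app:related} discusses further related work.

\paragraph{Notation.} We write $\nabla_1V$ and $\nabla_2V$ for the gradients in $x$ and $\theta$, and $\nabla^2V$ for the joint Hessian. Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between lines. A tilde hides logarithmic factors.

\section{PROBLEM PRESENTATION}

\subsection{Objectives and assumptions}

For $V\in C^2(\R^d\times\R^p)$, let $Z_\theta=\int e^{-V(x,\theta)}\ud x$ and $\pi^\star(\theta)=e^{-V(\cdot,\theta)}/Z_\theta$. The loss $\ell$ is one of
\[
\ell_{\rm rew}(\theta)=-\E_{\pi^\star(\theta)}[R],\qquad
\ell_{\rm ref}(\theta)=\KL(\pref\,\|\,\pi^\star(\theta)),\qquad
\ell_{\rm lat}(\theta)=-\ln Z_\theta .
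\]
Here $R$ is a reward with $|R|\le1$, and $\pref$ is a data distribution. The first two are the Langevin objectives of \citet{marion}. The third is the negative marginal log-likelihood of a model with latent variable $x$.

\begin{assumption}\label{a1}
For all $\theta$, $Z_\theta<\infty$ and $\Ent_{\pi^\star(\theta)}(f^2)\le2\kappa\,\E_{\pi^\star(\theta)}\|\nabla f\|^2$ for all smooth $f$, where $\kappa\ge1$.
\end{assumption}
\begin{assumption}\label{a2}
For all $x,\theta$, we have $\|\nabla^2V(x,\theta)\|\le1$, $\|\nabla_2V(x,\theta)\|\le1$ and $\|\nabla_1V(0,\theta)\|\le1$.
\end{assumption}
\begin{assumption}\label{a3}
$\ell(0)$ is finite and $\ell(0)-\inf\ell\le2$.
\end{assumption}

With $\mu=1/\kappa$, these conditions imply the assumptions of \citet[Theorem 4.7]{marion}, so our lower bound applies to their setting. Our upper bound uses the bound on the Hessian of $V$ in $\theta$, where they only assume that $\nabla\ell$ is Lipschitz.

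\subsection{Queries and rounds}

\begin{definition}\label{def}
A \emph{query} $(x,\theta)$ returns $V(x,\theta)$ and $\nabla V(x,\theta)$. An algorithm runs for $K$ \emph{rounds}. In each round it makes at most $n$ queries, chosen as measurable functions of a random seed and of the answers from earlier rounds. It knows $R$ and $\pref$, and computation is free. It \emph{succeeds} if its output satisfies $\|\hat\theta\|\le D$ and $\|\nabla\ell(\hat\theta)\|\le\eps$.

Fix one of the three objectives. We let $K^\star$ be the least $K$ for which some algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumptions~\ref{a1}--\ref{a3}.
\end{definition}

One step of Implicit Diffusion with $n$ particles takes $O(1)$ rounds. The case $n=1$ measures the total number of queries. The radius $D$ restricts only the output, and it may be arbitrarily large.

\section{METHODS}

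\subsection{Gradient estimation from an anchor}\label{sec:anchor}

Samples drawn at an \emph{anchor} $a$ remain useful on the whole ball $\|\theta-a\|\le1$. On this ball the weight $w(x,\theta)=e^{V(x,a)-V(x,\theta)}$ lies in $[1/e,e]$. For $\xi=(x,x')$, set
\[
Y_a(\xi,\theta)=\big(w,\;R(x)w,\;\nabla_2w,\;R(x)\nabla_2w,\;\nabla_2V(x',\theta)\big),
\]
where components that the objective does not use are set to zero. By Assumption~\ref{a2}, $Y_a$ is $C$-Lipschitz in $\theta$ on the ball. It takes values in the compact convex set
\[
\mathcal K=\{(z,r,z',r',v):\ 1/e\le z\le e,\ \ |r|,\|z'\|,\|r'\|\le e,\ \ \|v\|\le1\}.
\]
Under $\pi^\star(a)\otimes\pref$, its first two components have means $Z_\theta/Z_a$ and $(Z_\theta/Z_a)\E_{\pi^\star(\theta)}[R]$. The next two have the gradients of these as means. Therefore
\begin{equation}\label{eq:gamma}
\nabla\ell(\theta)=\Gamma\big(\E\,Y_a(\xi,\theta)\big),\qquad
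\Gamma_{\rm rew}=\frac{rz'-zr'}{z^2},\quad \Gamma_{\rm ref}=v+\frac{z'}z,\quad \Gamma_{\rm lat}=-\frac{z'}z .
\end{equation}
Each map $\Gamma$ is $C$-Lipschitz on $\mathcal K$. In particular $\nabla\ell$ is $C$-Lipschitz.

\subsection{Optimization algorithm}

Algorithm~\ref{alg} tracks $\E Y_a$ with the recursive estimator of \citet{nguyen} and \citet{fang}. An epoch moves $\theta$ by at most $1$. All its samples can thus be drawn in advance and in parallel, at a single anchor.

\begin{algorithm}[ht]
\caption{Anchored optimization through sampling}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} an integer $q$, and a sampler with total variation error at most $1/q$
\STATE $\theta\gets0$
\FOR{$q$ epochs}
\STATE $a\gets\theta$
\STATE Draw $2q^2$ independent pairs $(x,x')$, with $x$ from the sampler for $\pi^\star(a)$ and $x'\sim\pref$
\STATE Split them into a batch $B_0$ of size $q^2$ and batches $B_1,\dots,B_q$ of size $q$
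\STATE $\hat y\gets q^{-2}\sum_{\xi\in B_0}Y_a(\xi,\theta)$
\FOR{$i=1,\dots,q$}
\STATE $\hat g\gets\Gamma(\operatorname{proj}_{\mathcal K}\hat y)$ and $\theta'\gets\theta-\hat g/(q\|\hat g\|)$, with $\theta'=\theta$ if $\hat g=0$
\STATE $\hat y\gets\hat y+q^{-1}\sum_{\xi\in B_i}\big(Y_a(\xi,\theta')-Y_a(\xi,\theta)\big)$, then $\theta\gets\theta'$
\ENDFOR
\ENDFOR
\STATE \textbf{output} one of the $q^2$ points at which $\hat g$ was computed, uniformly at random
\end{algorithmic}
\end{algorithm}

\section{THEORETICAL ANALYSIS}

We state the results here and prove them in Appendices~\ref{app:upper} and~\ref{app:lower}.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold, let $\eps\le1/3$, and take $q=\lceil C/\eps\rceil$ with $C$ large enough. Then the output of Algorithm~\ref{alg} satisfies $\|\hat\theta\|\le q$ and $\E\|\nabla\ell(\hat\theta)\|\le\eps/3$.

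If one run of the sampler uses at most $\tau\ge1$ queries in $\tau'$ rounds, the algorithm uses $O(\tau\eps^{-3})$ queries in $O(\tau'\eps^{-1}+\eps^{-2})$ rounds. With at most $n$ queries per round, it can be run in $O(\tau/(n\eps^3)+\tau/\eps+1/\eps^2)$ rounds.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $n,\kappa,D\ge1$, $0<\eps\le1/3$ and $\lambda=\ln(n\kappa/\eps)$. Suppose that
\[
\kappa\ge C\lambda^7,\qquad 1/\eps\ge C\lambda^4,\qquad d\ge C\lambda,\qquad p\ge C(\eps^{-3}+\lambda D^2\eps^{-2}).
\]
Then, for each of the three objectives,
\[
K^\star\ \ge\ \frac1C\left(\frac{\kappa}{\lambda^{19}\,n\eps^3}+\frac{\kappa}{\lambda^{11}\,\eps}+\frac1{\lambda^8\,\eps^2}\right).
\]
This remains true if the algorithm is given the whole function $V(\cdot,0)$ and each query returns all derivatives of $V$ that exist at the queried point.
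\end{theorem}

The proof builds a loss with about $1/\eps$ successive stages. At each stage the gradient is an average of about $\eps^{-2}$ hidden orthonormal vectors, and a constant fraction of them must be found before the next stage becomes visible. Each vector is stored at the far end of its own \emph{maze}, a layered random graph embedded in the sample space. A maze has about $\sqrt\kappa$ layers, which is compatible with Assumption~\ref{a1}. However, queries do not tell which edges lead forward. Any exploration therefore behaves like a branching random walk and needs about $\kappa$ successive steps.

\subsection{The complexity of optimizing through sampling}

We use three known samplers. Under Assumptions~\ref{a1} and~\ref{a2}, each reaches total variation error $\zeta<1/4$ from the initial law $\mathcal N(0,I_d)$, at the following cost.
\begin{itemize}
\item[(S1)] For each $\nu>0$, at most $C_\nu\kappa(d+\kappa+1/\zeta)^\nu$ queries \citep[Theorem 1]{guo}.
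\item[(S2)] At most $\kappa\sqrt d\operatorname{polylog}(\kappa d/\zeta)$ queries \citep[Proposition 3 and Appendix D]{fan}.
\item[(S3)] At most $\kappa\operatorname{polylog}(\kappa d/\zeta)$ rounds of $O(\kappa d/\zeta^2+\kappa^2)$ queries \citep[Theorem 13]{anari}.
\end{itemize}

\begin{corollary}\label{cor}
Assume the conditions of Theorem~\ref{thm:lower} and $D\ge C/\eps$. Let $B=\kappa/(n\eps^3)+\kappa/\eps+1/\eps^2$. For every $\nu>0$,
\[
\frac{B}{C\lambda^{19}}\ \le\ K^\star\ \le\ B\cdot\min\Big\{C_\nu(d+\kappa+1/\eps)^\nu,\ \sqrt d\operatorname{polylog}(\kappa d/\eps)\Big\}.
\]
If also $n\ge C(\kappa d\eps^{-4}+\kappa^2\eps^{-2})$, then $K^\star\le B\operatorname{polylog}(\kappa d/\eps)$.
\end{corollary}

In this regime we can draw two conclusions, both up to the factors above. First, Algorithm~\ref{alg} discards its particles after each epoch, so keeping chains alive cannot improve the worst-case complexity. Second, sharing samples across steps does save sequential time. A nested loop that spends $\kappa$ rounds on each of $\eps^{-2}$ gradient steps uses $\kappa\eps^{-2}$ rounds, and the best possible saving over this is a factor $\min(\kappa,1/\eps)$.

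The hard instances are not log-concave and have many parameters. The lower bound does not cover strongly convex potentials, bounded $\kappa$, small $p$, or finite-horizon denoising diffusions.

\begin{thebibliography}{99}\small
\bibitem[Anari et al.(2024)]{anari} N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. arXiv:2401.09016, 2024.
\bibitem[Arjevani et al.(2023)]{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem[Bakry et al.(2014)]{bgl} D. Bakry, I. Gentil, M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Beznosikov et al.(2023)]{beznosikov} A. Beznosikov et al. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.
\bibitem[Carbone et al.(2023)]{carbone} D. Carbone, M. Hua, S. Coste, E. Vanden-Eijnden. Efficient training of energy-based models using Jarzynski equality. arXiv:2305.19414, 2023.
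\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 2020.
\bibitem[Carmon et al.(2023)]{resque} Y. Carmon et al. ReSQueing parallel and private stochastic convex optimization. \emph{FOCS}, 2023.
\bibitem[Chen et al.(2025)]{chen} L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, 2025.
\bibitem[Childs et al.(2003)]{childs} A. Childs et al. Exponential algorithmic speedup by a quantum walk. \emph{STOC}, 2003.
\bibitem[Cuin et al.(2026)]{cuin} J. Cuin, D. Carbone, Y. Tang, O. D. Akyildiz. Efficient stochastic optimisation via sequential Monte Carlo. arXiv:2601.22003, 2026.
\bibitem[De Bortoli et al.(2021)]{soul} V. De Bortoli, A. Durmus, M. Pereyra, A. Vidal. Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. \emph{Stat. Comput.}, 2021.
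\bibitem[Even(2023)]{even} M. Even. Stochastic gradient descent under Markovian sampling schemes. arXiv:2302.14428, 2023.
\bibitem[Fan et al.(2023)]{fan} J. Fan, B. Yuan, Y. Chen. Improved dimension dependence of a proximal algorithm for sampling. arXiv:2302.10081, 2023.
\bibitem[Fang et al.(2018)]{fang} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Friedman(2008)]{friedman} J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.}, 2008.
\bibitem[Geyer and Thompson(1992)]{geyer} C. Geyer, E. Thompson. Constrained Monte Carlo maximum likelihood for dependent data. \emph{J. R. Stat. Soc. B}, 1992.
\bibitem[Guo et al.(2026)]{guo} W. Guo, B. Yuan, Y. He, J. Liang, M. Tao, Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
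\bibitem[Kuntz et al.(2023)]{kuntz} J. Kuntz, J. N. Lim, A. Johansen. Particle algorithms for maximum likelihood training of latent variable models. \emph{AISTATS}, 2023.
\bibitem[Marion et al.(2025)]{marion} P. Marion et al. Implicit Diffusion: efficient optimization through stochastic sampling. \emph{AISTATS}, 2025. arXiv:2402.05468.
\bibitem[Nguyen et al.(2017)]{nguyen} L. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: a novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem[Paczolay et al.(2024)]{paczolay} G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, M. Restelli. Sample complexity of variance-reduced policy gradient: weaker assumptions and lower bounds. \emph{Mach. Learn.}, 2024.
\bibitem[Peng et al.(2026)]{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
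\bibitem[Tieleman(2008)]{tieleman} T. Tieleman. Training restricted Boltzmann machines using approximations to the likelihood gradient. \emph{ICML}, 2008.
\bibitem[Woodworth and Srebro(2016)]{woodworth} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem[Zhang and Xiao(2019)]{zhangxiao} J. Zhang, L. Xiao. A stochastic composite gradient method with incremental variance reduction. \emph{NeurIPS}, 2019.
\bibitem[Zhou et al.(2025)]{zhouhan} H. Zhou, A. Han, A. Takeda, M. Sugiyama. The adaptive complexity of finding a stationary point. \emph{COLT}, 2025.
\bibitem[Zhou and Suzuki(2026)]{zhousuzuki} H. Zhou, T. Suzuki. Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813, 2026.
\end{thebibliography}

\appendix
\begin{center}\Large\textbf{APPENDIX}\end{center}

\paragraph{Organization of the Appendix.} Appendix~\ref{app:upper} proves the upper bounds and Appendix~\ref{app:lower} proves the lower bound. Appendix~\ref{app:related} credits the earlier techniques that we use.

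\section{PROOFS OF THE UPPER BOUNDS}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Estimation error.} Condition on the start of an epoch, and let $\bar y(\theta)$ be the mean of $Y_a(\xi,\theta)$ when $x$ comes from the sampler. All iterates of the epoch are within distance $1$ of $a$. Each batch $B_i$ is independent of the two points at which it is used, so $\hat y-\bar y(\theta)$ is a martingale along the epoch. Its initial second moment is at most $C/q^2$. Each of its $q$ increments has second moment at most $C\|\theta'-\theta\|^2/q\le C/q^3$. Hence $\E\|\hat y-\bar y(\theta)\|\le C/q$ throughout.

Since $Y_a$ is bounded, $\bar y(\theta)$ is within $C/q$ of the mean in~\eqref{eq:gamma}. That mean lies in $\mathcal K$, the projection is nonexpansive, and $\Gamma$ is Lipschitz. Thus $\E\|\hat g-\nabla\ell(\theta)\|\le C/q$.

\paragraph{Evolution of the loss.} As $\nabla\ell$ is $C$-Lipschitz, every step satisfies
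\[
\ell(\theta')\le\ell(\theta)-\frac{\|\nabla\ell(\theta)\|}q+\frac{2\|\hat g-\nabla\ell(\theta)\|}q+\frac C{q^2}.
\]
Summing over the $q^2$ steps and using Assumption~\ref{a3} gives $\E\|\nabla\ell(\hat\theta)\|\le C/q\le\eps/3$. The total path length is at most $q$, so $\|\hat\theta\|\le q$.

\paragraph{Cost.} An epoch consists of $2q^2$ independent sampler runs, one batch of $O(q^2)$ queries, and $q$ successive batches of $O(q)$ queries. This is $O(q^2\tau)$ queries in $O(\tau'+q)$ rounds. With $n$ queries per round it takes $O(\lceil q^2/n\rceil\tau+q\lceil q/n\rceil)$ rounds. There are $q$ epochs. \qed

\subsection{Proof of Corollary~\ref{cor}}

The costs of (S2) and (S3) depend logarithmically on the initial divergence. By Assumptions~\ref{a1} and~\ref{a2},
\[
\KL(\mathcal N(0,I_d)\,\|\,\pi^\star(\theta))\le\tfrac\kappa2\,\E_{X\sim\mathcal N(0,I_d)}\|\nabla_1V(X,\theta)-X\|^2\le5\kappa d .
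\]
The cost of (S2) is stated in expectation. Its rejection loops accept with constant probability, so capping them at logarithmically many trials makes the cost deterministic. Now apply Theorem~\ref{thm:upper} with each sampler and $\zeta=1/q$, followed by Markov's inequality. The lower bound is Theorem~\ref{thm:lower}. \qed

\section{PROOF OF THE LOWER BOUND}\label{app:lower}

Let $N=n\kappa/\eps=e^\lambda$. We may assume $K\le\kappa/\eps^3$, since otherwise there is nothing to prove. The queries and the output then number at most $Q=N^4$. Set
\begin{gather*}
d_0=\lceil C_0\lambda\rceil,\qquad k=d_0^2,\qquad \eta=c_1/k,\qquad A=C_1k,\qquad m=\big\lfloor c_2\sqrt{\kappa/k^3}\big\rfloor,\qquad S=\big\lfloor c_3/(k^2\eps)\big\rfloor,\\
\delta=1/(2S),\qquad J=\delta^{-2},\qquad T=\big\lfloor(m-1)^2/(24\lambda)\big\rfloor,\qquad L=2\lceil N^{12}\rceil .
\end{gather*}
The absolute constants $C_0,c_1,C_1,c_2,c_3$ are fixed in this order below, and the constant of the theorem is fixed last. The hypotheses then ensure that $N$ is large, that $m\le N$ and $SJ\le\eps^{-3}\le N^3$, and that
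\begin{equation}\label{eq:sizes}
T\ge c\kappa/\lambda^7,\qquad S-1\ge c/(\lambda^4\eps),\qquad J\ge c/(\lambda^8\eps^2).
\end{equation}

\subsection{A chain of stages in parameter space}

Fix a smooth nondecreasing $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$. Put $\psi(t)=\chi(|t|)$ and $\Psi(t)=\operatorname{sign}(t)\psi(t)$, so that $\Psi'=|\psi'|$. Fix a smooth odd nondecreasing $\phi$ with $\phi(t)=t$ on $[-1,1]$ and $\phi=2$ on $[3,\infty)$.

Let $u_{jl}\in\R^p$, for $1\le j\le S$ and $1\le l\le J$, be a uniformly random orthonormal family. We call $j$ the \emph{stage}. Write $y_{jl}=\langle u_{jl},\theta\rangle$ and $t_{jl}=y_{jl}/\delta$. Define $s_0=1$ and
\[
s_j=\frac1J\sum_l\psi(t_{jl}),\qquad v_j=\frac1J\sum_l\Psi(t_{jl}),\qquad r_j=\frac1J\sum_l\phi(t_{jl}),\qquad \bar r_j=\frac1J\sum_l\phi(y_{jl}).
\]
The number $s_j$ measures progress in stage $j$. Finally, let
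\begin{gather*}
g_j=\chi(s_{j-1})\Big(1-\chi\Big(\sum_{i\ge j}\chi(s_i)^2\Big)\Big),\qquad a_j=g_j^k,\\
F=\delta\sum_j\Big(v_j+\eta\,\big(\chi(3s_j)+a_j\big)\,r_j\Big),\qquad w_0=7+F-\sum_ja_j(2+\eta\bar r_j).
\end{gather*}
The partition function will be $10+F$. The mazes of stage $j$ will carry mass proportional to $a_j$, and $w_0$ will be a mass at the origin.

\begin{lemma}\label{lem:chain}
If $c_1$ is small enough, the following hold.
\begin{itemize}
\item[(i)] $|F|\le1$ and $1\le w_0\le8$. For $i=1,2$, $\|\nabla^ig_j\|\le C$ and $\|\nabla^iw_0\|\le Ck^i$.
\item[(ii)] If $s_S(\theta)<1/4$, then $\|\nabla F(\theta)\|\ge\eta\delta/2$.
\item[(iii)] Let $I$ be a set of pairs $(j,l)$ that contains, for each stage, either all its pairs or fewer than $J/12$ of them. Suppose that $|t_{jl}(\theta)|<1/4$ for all $(j,l)\notin I$. Then replacing these $u_{jl}$ by $0$ leaves $w_0$ and every $a_j$ unchanged near $\theta$.
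\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $j_0$ be the least $j$ with $\sum_{i\ge j}\chi(s_i)^2<3/4$. If there is none, all $g_j$ vanish. Otherwise $g_j=0$ for $j<j_0$, and so
\begin{equation}\label{eq:gsum}
\sum_ja_j\le\sum_jg_j^2\le\sum_{j\ge j_0}\chi(s_{j-1})^2\le2 .
\end{equation}
With $\eta\le1/4$ and $S\delta=1/2$, this gives the bounds on $F$ and $w_0$.

Since $J\delta^2=1$, each of $s_j,v_j,r_j,\bar r_j$ has gradient and Hessian bounded by $C$. The function $s\mapsto\sum_{i\ge j}\chi(s_i)^2$ has a bounded diagonal Hessian, and its gradient is bounded wherever its value is at most $3/4$. Hence $g_j$ has bounded gradient and Hessian as a function of $s$. The $s_i$ depend on mutually orthogonal subspaces, so the same holds as a function of $\theta$. It follows that $\|\nabla^ia_j\|\le Ck^ig_j^{k-i}$, and~\eqref{eq:gsum} gives $\sum_j\|\nabla^ia_j\|\le Ck^i$. The product rule yields the bound on $\nabla^iw_0$.

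(ii) We have
\[
\frac{\partial F}{\partial y_{jl}}=\delta^2\Big(|\psi'(t_{jl})|+\eta\big(\chi(3s_j)+a_j\big)\phi'(t_{jl})+\eta\,\psi'(t_{jl})\sum_ir_i\,\frac{\partial(\chi(3s_i)+a_i)}{\partial s_j}\Big).
\]
By~\eqref{eq:gsum}, the last sum is at most $Ck$ in absolute value. For small $c_1$ the first term therefore dominates the third, and
\[
\partial F/\partial y_{jl}\ge\delta^2\eta\,\big(\chi(3s_j)+a_j\big)\,\phi'(t_{jl}).
\]
We claim that some stage has $s_j\le3/4$ and $\chi(3s_j)+a_j\ge1$. If some $s_j$ lies in $[\frac14,\frac34]$, take that stage. Otherwise let $j-1$ be the largest index with $s_{j-1}>3/4$. Then $j\le S$, and $s_i<1/4$ for all $i\ge j$, so $a_j=1$.

In this stage, at least $J/4$ indices $l$ have $|t_{jl}|<3/4$, and hence $\phi'(t_{jl})=1$. Thus $\|\nabla F\|\ge\delta^2\eta\sqrt{J/4}=\eta\delta/2$.

(iii) Near $\theta$, every pair $(j,l)\notin I$ has $\psi(t_{jl})=\Psi(t_{jl})=0$ and $\phi(y_{jl})-\delta\phi(t_{jl})=0$. So $s_j$, $a_j$, $v_j$ and $\bar r_j-\delta r_j$ are unchanged. The only other terms of $w_0$ are multiples of $\chi(3s_j)r_j$. These are unchanged if stage $j$ lies entirely in $I$. Otherwise they vanish, because $s_j<1/12$.
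\end{proof}

\subsection{Mazes}

A \emph{maze} has vertices $(h,i)$, with \emph{height} $h\in\{0,\dots,2m\}$ and \emph{column} $i\in\{1,\dots,L\}$. It has two kinds of edges.
\begin{itemize}
\item[-] For each $h$, draw independent uniform permutations $P_h,P_h'$ of the columns. \emph{Horizontal} edges join $(h,i)$ to $(h,P_h(i))$ and to $(h,P'_h(i))$. Loops and multiple edges are kept.
\item[-] The \emph{sign} of $(h,i)$ is $(-1)^{h+i}$. A \emph{vertical} edge joins $(h,i)$ to $(h+(-1)^{h+i},i)$ when that vertex exists. These edges form a matching, with $L/2$ edges between consecutive layers.
\end{itemize}
Vertices of height $0$ are \emph{entrances} and those of height $2m$ are \emph{exits}. Entrances are named by a uniform bijection onto a fixed set of $L$ \emph{public} names. The other vertices are named by a uniform injection into a fixed set of $2mL^2$ \emph{private} names.

A \emph{maze query} submits a name and learns whether it is in use. If it is, the query also learns whether the vertex is an exit, and the names of its neighbors along $P_h$, $P_h^{-1}$, $P_h'$, $(P_h')^{-1}$ and the vertical edge.

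\begin{lemma}\label{lem:maze}
A randomized algorithm making at most $Q$ maze queries in at most $T$ rounds submits the name of an exit with probability at most
\[
27Q^2/L+72Q^2e^{-(m-1)^2/(2T)}\le99N^{-4}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to a forest.} Generate the maze lazily, and call a vertex \emph{seen} once it has received a name. In each round, first resolve the submitted names that are new, and then expose the neighbors of all queried vertices. At most $6Q$ vertices are seen.

A new private name is in use with probability at most $2mL/(2mL^2-7Q)\le2/L$. A new public name, or an unexposed horizontal neighbor, requires a column that is uniform among the admissible ones. Obtain it by drawing uniform columns until one is admissible. A column with no seen vertex is always admissible. At most $5Q$ columns are required in total. So, outside an event of probability at most $(5Q)^2/L+2Q/L\le27Q^2/L$, no new private name is in use and every first draw is a column with no seen vertex.

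Outside that event, the run coincides with the following \emph{forest run}.
\begin{itemize}
\item[-] New private names are declared unused. A new public name creates a root of height $0$.
\item[-] Each unexposed edge of a queried vertex creates a new child.
\item[-] A horizontal child has its parent's height. Roots and horizontal children get independent uniform signs, as $L$ is even.
\item[-] A vertical child has its parent's height plus its parent's sign, and has the opposite sign.
\item[-] A child gets a uniform fresh name, which is public if its height is $0$ and private otherwise.
\end{itemize}
After $T$ rounds, every vertex of the forest has depth at most $T$.

\emph{Heights in the forest.} Fix $\iota\le6Q$, and suppose that the $\iota$-th vertex created, $v$, has height $m$. Let $E_\iota$ be the event that this happens and that some descendant of $v$ has height $0$ or $2m$.

Consider a modified run in which every descendant of $v$ gets a private name, has a vertical edge, and is never reported as an exit. Heights in this subtree may be any integers. The two runs agree up to the creation of the first descendant of height $0$ or $2m$, so $E_\iota$ has the same probability in both.

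In the modified run, no answer depends on the signs of the horizontal children in the subtree of $v$. Given the explored forest, these signs are therefore independent and uniform. Along a path down from $v$, the height changes only at vertical edges, by the sign of the parent. That parent is $v$ or a horizontal child, because a vertical child has no vertical child of its own. So a descendant's height differs from $m$ by a sum of at most $T$ independent signs, plus possibly the sign of $v$. Hoeffding's inequality and a union bound over descendants give
\[
\Pr(E_\iota)\le6Q\cdot2e^{-(m-1)^2/(2T)} .
\]
Every exit in the forest has an ancestor of height $m$. Summing over $\iota$ proves the lemma.
\end{proof}

Call a maze \emph{good} if, in every layer, the $4$-regular horizontal graph has second adjacency eigenvalue at most $7/2$. By \citet[Theorem 1.1]{friedman}, a graph formed from two uniform permutations of $L$ points has this property with probability at least $1-C/L$, because $7/2>2\sqrt3$.

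\paragraph{Embedding.} Take independent mazes indexed by the pairs $(j,l)$, with disjoint sets of names. Add one more name $*$. There are at most $N^{30}$ names in all. For $C_0$ large, scaled random sign vectors and Hoeffding's inequality provide points $z_\alpha\in\R^{d_0}$, one per name, such that
\[
\|z_\alpha\|=20,\qquad|\langle z_\alpha,z_{\alpha'}\rangle|\le4\quad(\alpha\ne\alpha').
\]
These points are fixed once and for all. Place each vertex at the point of its name and draw each edge as a segment. Add a \emph{spoke} from $0$ to each entrance. The spokes do not depend on the random choices.

Each maze now has $(5m+3)L$ segments. Let $\sigma_{jl}$ be the law of a uniform point on a uniformly chosen segment of maze $(j,l)$. Let $\omega_{jl}$ be the uniform law on its exits.

Let $\alpha(x)$ be the name that maximizes $\langle x,z_\alpha\rangle$, with ties broken by a fixed rule. Then
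\begin{equation}\label{eq:local}
\text{every maze edge within distance $2$ of $x$ has an endpoint named $\alpha(x)$.}
\end{equation}
Indeed, one endpoint has inner product at least $(400-4)/2-40$ with $x$. Every name that is not an endpoint has inner product at most $4+40$. In the same way, an exit within distance $2$ of $x$ is named $\alpha(x)$.

\begin{lemma}\label{lem:graph}
For a good maze with measures $\sigma,\omega$, and any $G\in C^1(\R^{d_0})$,
\[
\int(G-G(0))^2\,\ud(\sigma+\omega)\le Cm^2\int\|\nabla G\|^2\,\ud\sigma .
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=(5m+3)L\int\|\nabla G\|^2\ud\sigma$. Segments have length at most $40$, so the squared oscillations of $G$ on the segments sum to at most $C\mathcal E$.

Let $G_h$ be the mean of $G$ over layer $h$, and let $G_{-1}=G(0)$. Each layer has Laplacian gap at least $1/2$, so $\sum_{h,i}(G(h,i)-G_h)^2\le C\mathcal E$. Now sum over the $L/2$ vertical edges between consecutive layers, and over the $L$ spokes. This gives $L\sum_{h=0}^{2m}(G_h-G_{h-1})^2\le C\mathcal E$. By Cauchy--Schwarz, $(G_h-G(0))^2\le Cm\mathcal E/L$ for all $h$.

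So the mean of $(G-G(0))^2$ over any layer is at most $Cm\mathcal E/L\le Cm^2\int\|\nabla G\|^2\ud\sigma$. This handles $\omega$. For $\sigma$, compare each point of a segment with an endpoint that is a vertex. Each vertex is used by at most six segments.
\end{proof}

\subsection{The potential}

On $\R^{d_0}$, let $\gamma$ be the density of $\mathcal N(0,I/(2k))$. Let $b(x)=\beta(1-\|x\|^2)_+^k$, with $\beta$ chosen so that $\int b=1$. We claim that
\begin{equation}\label{eq:bgamma}
b\le2\gamma .
\end{equation}
Let $X\sim\gamma$ and $\rho=\|X\|^2$. Since $(1-\rho)_+e^\rho\ge(1-\rho^2)_+$,
\[
\gamma(0)/\beta=\E\big[((1-\rho)_+e^\rho)^k\big]\ge1-k\,\E\rho^2=1-\frac{d_0(d_0+2)}{4k}\ge\frac12 .
\]
Together with $(1-\rho)_+\le e^{-\rho}$, this proves~\eqref{eq:bgamma}.

Write $\Delta_z$ for the point mass at $z$, and $\sigma_*$ for the uniform law on $[0,z_*]$. Define
\begin{gather}
M_\theta=w_0\Delta_0+\sigma_*+\Delta_{z_*}+\sum_{j,l}\frac{a_j}J\Big(\sigma_{jl}+\big(1+\eta\phi(y_{jl})\big)\,\omega_{jl}\Big),\label{eq:M}\\
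U(\cdot,\theta)=\gamma+b*M_\theta,\qquad V^0=-\ln U.\notag
\end{gather}
By the definition of $w_0$, the partition function is $\int U(x,\theta)\,\ud x=10+F(\theta)\in[9,11]$.

\begin{lemma}\label{lem:smooth}
Everywhere, $\|\nabla^2V^0\|\le Ck^2$, $\|\nabla_2V^0\|\le Ck$ and $\|\nabla_1\ln(U/\gamma)\|\le Ck$.
\end{lemma}

\begin{proof}
For $\|x\|>21$ we have $U=\gamma$, and the claims are clear. Let $\|x\|\le21$ and $H=e^{442}$. For $g\in[0,1]$ and $i\le2$, we have $g^{k-i}\le H^2(g^k+H^{-k})$, as one sees by separating the cases $g\ge1/H$ and $g<1/H$. Hence
\[
\|\nabla^ib\|\le Ck^i(b+\beta H^{-k}),\qquad\|\nabla^ia_j\|\le Ck^i(a_j+H^{-k}).
\]
Write~\eqref{eq:M} as $\sum_cw_c(\theta)\mu_c$, a sum of $2SJ+3$ weighted probability measures. Each weight satisfies $\|\nabla^iw_c\|\le Ck^i(w_c+H^{-k}/J)$, by the last display and Lemma~\ref{lem:chain}(i). For the joint derivatives of order $i\le2$, the product rule gives
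\[
\|\nabla^i(b*M_\theta)\|\le Ck^i\sum_c(w_c+H^{-k}/J)(b*\mu_c+\beta H^{-k})\le Ck^i\big(U+S\beta H^{-k}\big).
\]
Here we used $\sum_cw_c\le10$ and $b\le\beta$.

On the ball, $U\ge\gamma\ge\frac12\beta e^{-441k}$. Since $S\le e^k$, it follows that $S\beta H^{-k}\le2U$. Also $\|\nabla^i\gamma\|\le Ck^i\gamma$ there. Thus $\|\nabla^iU\|\le Ck^iU$, which implies the three bounds.
\end{proof}

\begin{lemma}\label{lem:lsi}
If all mazes are good, then for every $\theta$ the law $\pi\propto U(\cdot,\theta)$ satisfies $\Ent_\pi(f^2)\le Ckm^2\,\E_\pi\|\nabla f\|^2$.
\end{lemma}

\begin{proof}
We use three standard facts \citep{bgl}.
\begin{itemize}
\item[-] A $2k$-strongly log-concave law on a convex set satisfies $\Var f\le\frac1{2k}\E\|\nabla f\|^2$. This applies to $b$ and $\gamma$.
\item[-] The Gaussian satisfies $\Ent_\gamma(f^2)\le\frac1k\E_\gamma\|\nabla f\|^2$.
\item[-] Rothaus' lemma states that $\Ent(f^2)\le\Ent((f-\E f)^2)+2\Var f$.
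\end{itemize}
By approximation, we may take $f$ bounded with bounded gradient.

\emph{Poincar\'e inequality.} Let $G=f*b$ and $\mathcal D=\|\nabla f\|^2*b$. Then $\|\nabla G\|^2\le\mathcal D$, and the variance of $f$ under $b(\cdot-z)$ is at most $\mathcal D(z)$. Therefore
\[
\int(f-G(0))^2\,(b*M_\theta)\le\int\big(\mathcal D+(G-G(0))^2\big)\,\ud M_\theta\le Cm^2\int\mathcal D\,\ud M_\theta=Cm^2\int\|\nabla f\|^2\,(b*M_\theta).
\]
The second inequality applies Lemma~\ref{lem:graph} to each maze, whose exit weight is at most $3/2$ times its edge weight. For $\sigma_*+\Delta_{z_*}$ it is Cauchy--Schwarz along one segment, and $G-G(0)$ vanishes under $\Delta_0$.

By~\eqref{eq:bgamma}, $(G(0)-\E_\gamma f)^2\le2\Var_\gamma f$. Hence $\E_\gamma(f-G(0))^2\le3\E_\gamma\|\nabla f\|^2$. Adding the two estimates gives $\Var_\pi f\le Cm^2\,\E_\pi\|\nabla f\|^2$.

\emph{Log-Sobolev inequality.} Write $\pi=e^W\gamma$. Then $W\ge-\ln11$, and $\|\nabla W\|\le Ck$ by Lemma~\ref{lem:smooth}. The Gaussian inequality applied to $fe^{W/2}$ gives
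\[
\Ent_\pi(f^2)\le\tfrac1k\,\E_\pi\big\|\nabla f+\tfrac12f\nabla W\big\|^2-\E_\pi[f^2W]\le2\,\E_\pi\|\nabla f\|^2+Ck\,\E_\pi f^2 .
\]
Apply this to $f-\E_\pi f$, and conclude with Rothaus' lemma and the Poincar\'e inequality.
\end{proof}

\paragraph{Normalization.} Let $\varrho(\theta)=D\phi(\|\theta\|/D)\,\theta/\|\theta\|$. This map is the identity on the ball of radius $D$. It takes values in the ball of radius $2D$, and its first two derivatives are bounded by $C$. The hard potential is
\[
V\big((x,x''),\theta\big)=V^0\big(x/A,\ \varrho(\theta/A)\big)+\tfrac12\|x''\|^2,\qquad x''\in\R^{d-d_0}.
\]
For $C_1$ large, Lemma~\ref{lem:smooth} gives Assumption~\ref{a2}. If all mazes are good, Lemma~\ref{lem:lsi} and tensorization give a log-Sobolev constant at most $CA^2km^2$. This is at most $\kappa$ for $c_2$ small, so Assumption~\ref{a1} holds.

\paragraph{The three objectives.} In the coordinates of $V^0$, let $R$ be the indicator of the unit ball around $z_*$, and let $\pref=b(\cdot-z_*)$. Under $\pref$, let $x''$ be an independent standard Gaussian. On that ball, $U=\gamma+b*(\sigma_*+\Delta_{z_*})$ does not depend on $\theta$. With $Z=10+F(\varrho(\theta/A))$, we obtain
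\[
\ell_{\rm rew}=-c_*/Z,\qquad\ell_{\rm ref}=\text{const}+\ln Z,\qquad\ell_{\rm lat}=\text{const}-\ln Z,
\]
where $1\le c_*\le3$. Assumption~\ref{a3} follows. For $\|\theta\|\le D$, all three satisfy $\|\nabla\ell(\theta)\|\ge\|\nabla F(\theta/A)\|/(121A)$. We choose $c_3$ so small that $\eta\delta/(242A)>\eps$. Then
\begin{equation}\label{eq:fail}
\text{an output $\hat\theta$ fails whenever }\ \|\nabla F(\varrho(\hat\theta/A))\|\ge\eta\delta/2 .
\end{equation}
From now on we regard the algorithm as querying $V^0$, with all parameter queries and the output in the ball of radius $2D$.

\subsection{The two terms involving $\kappa$}

The function $V^0(\cdot,0)$ depends only on the mazes of stage $1$. We give these mazes to the algorithm.

\paragraph{A simulated run.} We maintain a set $I$ of \emph{revealed} pairs, initially those of stage $1$. At the start of a round, the \emph{current stage} $j$ is the first one that is not contained in $I$. The set $I$ will always contain fewer than $J/12$ pairs of stage $j$, and none of later stages. A round proceeds as follows.
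\begin{enumerate}
\item For each query $(x,\theta)$, if $\alpha(x)$ is a name of a maze of stage at most $j$, submit it to that maze.
\item Answer the queries using~\eqref{eq:M}, with every $u_{j'l}$, $(j',l)\notin I$, replaced by $0$ inside $w_0$ and inside $a_1,\dots,a_S$. The factors $1+\eta\phi(y_{j'l})$ are left unchanged.
\item Add to $I$ each pair $(j,l)$ for which an exit of maze $(j,l)$ was submitted. If $I$ now contains at least $J/12$ pairs of stage $j$, add all of them.
\end{enumerate}
Once all pairs are revealed, the true oracle is used.

The answers in step 2 are determined by the maze answers of step 1 and the vectors revealed by the end of the round. To see this, note that the modified $a_{j'}$ vanishes identically for $j'>j$, because the modified $s_{j'-1}$ is below $1/12$. For the other stages, $b$ is supported in the unit ball and the spokes are fixed. So~\eqref{eq:local} shows that the maze query determines $b*\sigma_{j'l}$ and $b*\omega_{j'l}$ near $x$. The factor $1+\eta\phi(y_{j'l})$ matters near $x$ only if $\alpha(x)$ is an exit of that maze, and then $u_{j'l}$ is revealed.

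\paragraph{The simulation is faithful.} Condition on the seed, the mazes and the vectors revealed before a given round. The queries of this round are then fixed. Each unrevealed vector is uniform on the unit sphere of the orthogonal complement of the revealed ones, which has dimension at least $p-SJ$. By concentration on the sphere, for $\|\theta\|\le2D$,
\begin{equation}\label{eq:sphere}
\Pr\big(|t_{jl}(\theta)|\ge1/4\big)\le2\exp\Big(-\frac{(p-SJ)\delta^2}{128D^2}\Big)\le2N^{-8}.
\end{equation}
Here we used $\delta\ge\eps$ and the hypothesis on $p$. The same bound applies to the output.

Take a union bound over at most $Q\cdot SJ\le N^7$ cases. With probability at least $1-2/N$, every query and the output satisfy $|t_{jl}|<1/4$ for all pairs unrevealed at that time. On this event, Lemma~\ref{lem:chain}(iii) shows that the simulated potential equals $V^0$ in a neighborhood of each query. By induction on the rounds, the simulated and true runs coincide, whichever derivatives the oracle returns.

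\paragraph{Each stage is slow.} Fix a maze of stage at least $2$. Treat the seed, the vectors and all other mazes as private randomness. The simulated run is then an algorithm that accesses this maze only through maze queries. Apply Lemma~\ref{lem:maze} to the first $T$ rounds in which this maze is queried, and take a union bound over the mazes. With probability at least $1-99/N$, no such maze has an exit submitted during its first $T$ rounds of queries.

On this event, a stage $j\ge2$ stops being current only after at least $J/12$ of its mazes have each been queried in more than $T$ rounds. All these rounds occur while $j$ is current, and each query to $V^0$ causes at most one maze query. So stage $j$ stays current for at least $T\max\{1,J/(12n)\}$ rounds.

\paragraph{Conclusion.} Suppose that $K<(S-1)\,T\max\{1,J/(12n)\}$. On the two events above, fewer than $J/12$ pairs of stage $S$ are revealed at the end. The output then has $s_S<1/12$, so it fails by Lemma~\ref{lem:chain}(ii) and~\eqref{eq:fail}.

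All mazes are good with probability at least $1-CSJm/L\ge1-C/N$. So, with probability at least $0.9$, the instance satisfies the assumptions and the algorithm fails. By averaging, it fails with probability at least $0.9$ on some fixed valid instance. With~\eqref{eq:sizes}, this gives
\[
K^\star\ge c\Big(\frac{\kappa}{\lambda^{11}\eps}+\frac{\kappa}{\lambda^{19}n\eps^3}\Big).
\]

\subsection{The term $\eps^{-2}$}

This part is the usual chain argument of \citet{carmon}, placed inside our potential. Take uniformly random orthonormal vectors $u_1,\dots,u_{J/2}$. Let $t_j=\langle u_j,\theta\rangle/\delta$ and $t_0=1$, and redefine
\[
F=\delta^2\sum_{j=1}^{J/2}\Big(\Psi(t_j)+\tfrac12\psi(t_{j-1})\phi(t_j)\Big),\qquad M_\theta=(7+F)\Delta_0+\sigma_*+\Delta_{z_*}.
\]
Then $|F|\le1$ and $\|\nabla F\|\le C\delta\sqrt J=C$. In the basis $(u_j)$, the Hessian of $F$ is tridiagonal with bounded entries. Hence Lemmas~\ref{lem:smooth} and~\ref{lem:lsi}, the normalization and~\eqref{eq:fail} hold as before, now without mazes. The function $V^0(\cdot,0)$ does not depend on the vectors.

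Since $|\phi|\le2$ and $\Psi'=|\psi'|$, we have $\langle\nabla F,u_j\rangle\ge\frac\delta2\psi(t_{j-1})\phi'(t_j)$. If $|t_{J/2}|<1/4$, the first $j$ with $|t_j|<3/4$ therefore gives $\|\nabla F\|\ge\delta/2$.

If $|t_i|<1/4$ for all $i\ge j$, then near $\theta$ the function $F$ equals the sum of its first $j$ terms. Simulate round $j$ with this truncated sum, so that the queries of round $j$ depend only on the seed and on $u_1,\dots,u_{j-1}$. Suppose that $K<J/2$. By~\eqref{eq:sphere} and a union bound, with probability at least $1-2/N$ the simulation is faithful and the output has $|t_{J/2}|<1/4$. The output then fails by~\eqref{eq:fail}. So $K^\star\ge J/2\ge c/(\lambda^8\eps^2)$, which completes the proof of Theorem~\ref{thm:lower}. \qed

\section{ADDITIONAL RELATED WORK}\label{app:related}

\paragraph{Algorithms for optimization through sampling.} \citet{soul} analyze stochastic approximation driven by Langevin chains. \citet{carbone} and \citet{cuin} correct persistent particles with importance weights. The latter prove convergence for an idealized scheme with exact expectations and leave the finite-particle theory open.

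Reweighting samples from a fixed anchor goes back to \citet{geyer}, and \citet{resque} use reweighting to reduce parallel depth in convex optimization. Recursive variance reduction is due to \citet{nguyen} and \citet{fang}, and \citet{zhangxiao} apply it to smooth functions of an expectation. Combined with importance weights, it gives $\eps^{-3}$ sample complexity for policy gradient; see \citet{paczolay}, who also prove lower bounds. Algorithm~\ref{alg} assembles these ideas.

\paragraph{Lower bounds for optimization.} Randomly rotated chains with flat thresholds come from \citet{woodworth} and \citet{carmon}, and \citet{zhouhan} study their parallel complexity. Our gates $g_j$ resemble the smoothed progress indicators of \citet{arjevani}. Spreading a gradient over many components is the mechanism behind finite-sum lower bounds \citep{fang}, recently made tight under individual smoothness by \citet{peng}. \citet{chen} prove lower bounds for bilevel problems with a finite-dimensional, strongly convex inner problem. In our setting, the costs of noise and of mixing must both come from one deterministic potential, which has to satisfy a log-Sobolev inequality at every parameter.

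\paragraph{Lower bounds for sampling.} \citet{zhousuzuki} prove that one sample from a smooth log-Sobolev target can require $\Omega(\kappa)$ queries. Theorem~\ref{thm:lower} shows that a cost of this order can recur about $\eps^{-3}$ times within one optimization problem, and about $\eps^{-1}$ times in sequence. Hiding a layered graph behind sparse random names, so that an explorer sees only a forest, follows \citet{childs}.

\end{document}
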